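\documentclass[aps,preprint]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bn}{\mathbf n}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\PP}{\mathbb P}
\begin{document}

\title{Distribution of level velocities in a flux-threaded ring\\
of weakly coupled random matrices, from extended to localized states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The joint distribution of level velocities with respect to a random potential and to an Aharonov--Bohm flux is derived, with proof, for a ring of $n$ weakly coupled complex Gaussian blocks of size $W$. The level is drawn at random from the spectrum, and $n,W\to\infty$ with $n^3/W\to0$, at any fixed ratio $t$ of circumference to localization length. In the limit law the mean modulus of the scaled flux velocity is $\sum_{l\ge0}\operatorname{erfc}[(l+\frac12)\sqrt t]$. If then $t\to\infty$, the potential velocity obeys Fyodorov's formula, while the logarithm of the modulus of the flux velocity becomes normal and independent of it.
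\end{abstract}

\maketitle

The response of an energy level to a perturbation shows how far its eigenfunction extends. In a metallic or fully chaotic sample the derivatives of the levels with respect to a parameter, or level velocities (LV), are Gaussian \cite{SA}. In a quasi 1D sample localization destroys this law. The mapping of random band matrices onto a nonlinear $\sigma$-model \cite{FM91} predicts that its replacement depends only on the length of the sample in units of the localization length.

Fyodorov \cite{F94} used that mapping for an infinitely long open wire with broken time reversal symmetry, perturbed by a random potential. For the scaled LV he found the density
\begin{equation}\label{F}
\mathcal P(u)=\frac{\pi\,[\pi u\coth(\pi u)-1]}{\sinh^2(\pi u)},\qquad
\int e^{iku}\mathcal P(u)\,du=\Big[\frac{k/2}{\sinh(k/2)}\Big]^2 .
\end{equation}
Fyodorov and Mirlin \cite{FM95} then related such velocities to the inverse participation ratio. A ring perturbed by an Aharonov--Bohm flux, for which the LV is the current carried by one level, was left in \cite{F94} as an open case. Periodic band matrices have been studied numerically \cite{Cas}, and Kanzieper and Kravtsov \cite{KK} treated the flux LV at large conductance with exponential accuracy. For a ring with one channel, the current distribution \cite{Kol} and log-normal level curvatures \cite{TBF} have been derived. We know of no formula, even a heuristic one, for a ring of arbitrary length with many channels.

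Rigorous work on band matrices has established delocalization \cite{YY} and localization \cite{Dro} on the predicted scale. In the crossover, Ghosal and Remy \cite{GR} recently proved that the eigenvalues and eigenvector profiles of a Gaussian block ring with fixed coupling have a joint limit. They construct it from stochastic differential equations. Their main theorems give no LV distribution, and their limit of long rings concerns the eigenvalues only. Explicit profiles, which are exponentials of Brownian motion, are known for open chains with one channel \cite{RV}.

In this Letter we extend eq.~(\ref{F}) to periodic geometry, to every length, and to the joint law of the potential and flux velocities. We work with a ring of weakly coupled Gaussian blocks, defined in eq.~(\ref{model}), and prove convergence for the matrices themselves, without assuming a $\sigma$-model. The limit law is given in Theorem 1. Theorem 2 evaluates its mean absolute current and its two limiting cases, one of which contains eq.~(\ref{F}).

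Three tools are borrowed. These are the Kac--Rice formula for eigenpairs, as used in \cite{KR}; the reduction of a squared characteristic polynomial to a chain of spins on the sphere \cite{BH}; and the trace identity for a pair of factorized operators \cite{Cal}. What makes the ring solvable is that the conserved current can be merged with the eigenvector profile into one Brownian loop, whose transfer operators form such pairs.

Let $H$ be a Hermitian matrix of size $N=nW$, divided into $W\times W$ blocks $H_{jk}$, $j,k\in\mathbb Z_n$. Its entries are centered Gaussian variables, independent up to symmetry, and circular complex off the diagonal. Those in $H_{jk}$ have variance $S_{jk}/W$. We fix $\ell>0$, take the nonzero $S_{jk}$ to be
\begin{equation}\label{model}
S_{jj}=1-2\kappa,\quad S_{j,j\pm1}=\kappa=\frac\beta W,\quad \beta=\frac n\ell,
\qquad\text{and let } n,W\to\infty,\quad \frac{n^3}{W}\to0 .
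\end{equation}
This is the scaling of the coupling used in \cite{SS}, with the limits now taken together. The perturbation multiplies every $H_{j,j+1}$ by $e^{-i\phi/n}$ and every $H_{j+1,j}$ by $e^{i\phi/n}$, and adds $\alpha V$, where $V$ is an independent copy of $H$.

The eigenvalues of $H$ are almost surely simple. Choose one of them, $E$, uniformly at random, and define the scaled velocities at $\alpha=\phi=0$ by
\begin{equation}\label{uv}
u=\varrho\sqrt{2\beta W}\,\frac{\partial E}{\partial\alpha},\qquad
v=\varrho N\,\frac{\partial E}{\partial\phi},\qquad \varrho=\sqrt{(1-E^2/4)_+}\,.
\end{equation}
Here $\varrho/\pi$ is the semicircle density. For $|E|<2$ put
\begin{equation}\label{t}
\delta=\frac1{4\beta\varrho^2},\qquad t=n\delta=\frac{\ell}{4-E^2}.
\end{equation}
It will emerge that $1/\delta$ is the localization length, counted in blocks.

Let $\psi=(\psi_j)$ be the unit eigenvector and $q_j=r_j^2=\|\psi_j\|^2$. The eigenvalue equation shows that the current $J=2\operatorname{Im}\psi_j^*H_{j,j+1}\psi_{j+1}$ does not depend on $j$. By first order perturbation theory $v=\varrho NJ$, and, given $H$, the variable $u$ is centered Gaussian with variance $(1+O(\kappa))\sum q_j^2/2\delta$. We therefore need the joint law of $q$ and $J$. It is encoded in the variables
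\begin{equation}\label{Y}
y_j=e^{Y_j}=\frac{\varrho W|J|}{q_j},\qquad s_j=Y_j-Y_{j+1},\qquad
A_n=\frac1n\sum_je^{-Y_j}=\frac1{|v|}.
\end{equation}
We shall bound this law from below and then show that the bound has total mass one. Configurations may thus be discarded without estimating them. We keep only those with $0<|E|<2$ and all $q_j>0$. Complex conjugation of $H$ reverses $J$, so it suffices to treat $J>0$.

The starting point is an exact formula. The vector $(H-E)\psi$ has a nondegenerate Gaussian law in the real space $\mathbb R\psi\oplus\psi^\perp$. At a zero, its Jacobian with respect to $(E,\psi)\in\mathbb R\times\mathbb{CP}^{N-1}$ is $\Delta^2$, where $\Delta$ is the determinant of $E-H$ on $\psi^\perp$. By the Kac--Rice formula \cite{AW}, the mean density of eigenpairs equals the density of this vector at $0$ times the conditional mean of $\Delta^2$. Any nonnegative function of $H$ may be inserted in that mean.

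Unitary invariance in each block lets us take $\psi_j=(r_j,0,\dots,0)$. Listing the first coordinates of all blocks first, write
\[
H=\begin{pmatrix}h&B\\B^*&H'\end{pmatrix},\qquad h_{j,j+1}=\frac{a_j+ia_j'}W .
\]
The volume of $\mathbb{CP}^{N-1}$ becomes $\pi^{N-1}\Gamma(W)^{-n}\prod q_j^{W-1}dq$, with $dq=dq_1\cdots dq_{n-1}$. The eigenvalue equation splits into three independent conditions.

(i) The condition $B^*r=0$ has density $\prod_j[W/\pi(Sq)_j]^{W-1}$. It leaves the columns of $B$ independent and Gaussian.

(ii) Given the $a_j$, the condition $\operatorname{Re}(hr)=Er$ fixes
$h_{jj}=E-(a_je^{s_j/2}+a_{j-1}e^{-s_{j-1}/2})/W$. Its density is that of these diagonal entries, divided by $\prod r_j$.

(iii) With $J_j=2r_jr_{j+1}a_j'/W$ we have $\operatorname{Im}(hr)_j=(J_j-J_{j-1})/2r_j$. This vector lies in $r^\perp\subset\mathbb R^n$, whose volume element is that of the first $n-1$ coordinates divided by $r_n$. Its density at $0$ is therefore the integral, over the common value $J$ of the $J_j$, of
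$\frac12\prod_jWr_j^{-1}(\pi\beta)^{-1/2}e^{-a_j'^2/\beta}$.

We multiply these factors, divide by $N$, and use $dq\,dJ/\prod q_j=J\prod dY_j$ and $a_j'^2/\beta=\delta y_jy_{j+1}$. On $J>0$ the law of $(E,Y,a,B,H')$ is then
\begin{equation}\label{KRf}
\frac{\varrho A_n}{2\pi}\,J^2\Delta^2\,dE\prod_j\Big[C_W\Big(\frac{q_j}{(Sq)_j}\Big)^{W-1}
\exp\Big(-\frac{Wh_{jj}^2}{2(1-2\kappa)}-\frac{a_j^2}\beta-\delta y_jy_{j+1}\Big)\frac{dY_j\,da_j}{\sqrt{\pi\beta}}\Big]
\end{equation}
times the conditional law of $B$ and the original law of $H'$. The constant is
\[
C_W=\frac{W^{W+1/2}}{\Gamma(W)\sqrt{2\beta(1-2\kappa)}}=(1+O(\kappa))\frac{We^W}{\sqrt{4\pi\beta}} .
\]

Conservation of the current turns $J\Delta$ into an ordinary determinant. Put $R=\operatorname{diag}(r_j)$, $w_j=r_jh_{j,j+1}r_{j+1}$, and
\[
(\nabla f)_j=f_{j+1}-f_j,\qquad (Ff)_j=w_jf_{j+1}-\bar w_jf_j .
\]
Then $F\mathbf 1=iJ\mathbf 1$. Also $R(E-h)R=\nabla^TF$, because both sides annihilate $\mathbf 1$ and they agree off the diagonal. Next, $RB=\nabla^TU$, where a column $b$ of $B$ belonging to block $j$ gives a column of $U$ with just two entries: $-r_{j-1}b_{j-1}$ in row $j-1$ and $r_{j+1}b_{j+1}$ in row $j$. Thus
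\[
(R\oplus1)(E-H)(R\oplus1)=(\nabla^T\oplus1)\,\cK,\qquad
\cK=\begin{pmatrix}F&-U\\-U^*\nabla&E-H'\end{pmatrix}.
\]
The vector $\mathbf e=(\mathbf 1,0)$ satisfies $\cK\mathbf e=iJ\mathbf e$. The adjugate of the left side is $\Delta\prod q_j\,\mathbf e\mathbf e^T$, and that of the right side is $\pm(\det\cK/iJ)\,\mathbf e\mathbf e^T$. Hence $J^2\Delta^2=-(\det\cK)^2/\prod q_j^2$.

To average over $H'$, let $X_j$ be jointly Gaussian $2\times2$ Hermitian matrices with mean zero and $\langle X_j^{ab}X_k^{cd}\rangle=S_{jk}\delta_{ad}\delta_{bc}/W$. The mean of $\det(\cK\otimes1_2)$ does not change when $H'\otimes1_2$ is replaced by $\bigoplus_j1_{W-1}\otimes iX_j$. Indeed, in the Grassmann integral for this determinant both averages give $\exp(-\sum S_{jk}\tr\mathcal M_j\mathcal M_k/2W)$, with $\mathcal M_j^{ab}=\sum_p\bar\chi_{jp}^a\chi_{jp}^b$. Let $U_j$ consist of the columns of $U$ that belong to block $j$. A Schur complement now yields
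\begin{equation}\label{dual}
J^2\langle\Delta^2\rangle_{H'}=-(2\kappa\varrho)^{2n}\Big\langle\det\cD\prod_j\det(E-iX_j)^{W-1}\Big\rangle_X ,
\end{equation}
where $\cD$ is the $2n\times2n$ matrix $F\otimes1_2-\sum_jU_jU_j^*\nabla\otimes(E-iX_j)^{-1}$ with its $j$th block row divided by $2\kappa\varrho r_jr_{j+1}$.

The asymptotics of these formulas rest on two auxiliary facts. Let $\mu_t$ be the Brownian loop measure on functions $Y:\mathbb R/t\mathbb Z\to\mathbb R$. That is, $Y=x+b$, where $x$ has the measure $dx/\sqrt{4\pi t}$ and $b$ is a Brownian bridge of duration $t$ with generator $\partial^2$. Let $\nu_t$ be the corresponding loop measure for the Laplacian on the unit sphere; its mass is $\sum_l(2l+1)e^{-tl(l+1)}$. With $d\bn$ the uniform probability on the sphere, their lattice versions are
\[
\mu^{(n)}=\prod_je^{-(\cosh s_j-1)/2\delta}\frac{dY_j}{\sqrt{4\pi\delta}},\qquad
\nu^{(n)}=\prod_je^{-(1-\bn_j\cdot\bn_{j+1})/2\delta}\,\frac{d\bn_j}\delta .
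\]
Lattice loops are interpolated between the times $jt/n$.

\emph{Lemma 1. Let $n\to\infty$ and $n\delta\to t>0$. Then $\nu^{(n)}\to\nu_t$ weakly, and $\mu^{(n)}\to e^{-t/4}\mu_t$ weakly when $Y(0)$ is restricted to a bounded interval. In measure, the largest step of each loop tends to $0$, while $\sum s_j^2$ and $\sum(1-\bn_j\cdot\bn_{j+1})$ tend to $2t$.}

\emph{Proof.} A step on the line has mass $1-\delta/4+O(\delta^2)$, which accounts for $e^{-t/4}$. After normalization its variance is $2\delta+O(\delta^2)$ and its fourth moment is $O(\delta^2)$. The $m$-step densities are log-concave. So for $m\delta\to\tau>0$ the central limit theorem implies their uniform convergence to the heat kernel.

A step on the sphere has eigenvalues $\lambda_l=\sqrt{\pi/\delta}\,e^{-1/2\delta}I_{l+1/2}(1/2\delta)=1-\delta l(l+1)+O_l(\delta^2)$. By Tur\'an's inequality for Bessel functions, $\lambda_{l+1}/\lambda_l\le\lambda_1/\lambda_0\le1-\delta$ for small $\delta$. Thus $\lambda_l^m\le e^{-m\delta l}$, and these $m$-step densities also converge uniformly.

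This gives convergence of the finite dimensional distributions. On an arc covering at most two thirds of the ring, it also shows that each loop has a bounded density with respect to the free walk. Tightness, smallness of the steps and the laws of large numbers are therefore inherited from the free walks. $\square$

Write $\|Z\|_1$ for the sum of the moduli of the entries of $Z$, and $\nabla$ also for $\nabla\otimes1_2$.

\emph{Lemma 2. Let $P$ be block diagonal with $2\times2$ blocks $P_j$, and $\Pi=\prod_j\max(1,\|P_j\|^2)$. Then $|\det(P\nabla+Z)|\le\Pi e^{2\|Z\|_1}$. Adding $Z'$ to $Z$ changes the determinant by at most $\Pi\|Z'\|_1e^{2+2\|Z\|_1+2\|Z'\|_1}$.}

\emph{Proof.} After rescaling rows we may assume $\|P_j\|\le1$. The maximum principle, applied to the singular values of the $P_j$ as complex variables, reduces the first bound to unitary $P$. In that case we must bound $\det(\nabla+\tilde Z)$, where $\tilde Z=P^{-1}Z$ and $\|\tilde Z\|_1\le2\|Z\|_1$. Every minor of the incidence matrix $\nabla$ is $0$ or $\pm1$. So the determinant is bounded by the sum of the moduli of all minors of $\tilde Z$, which is at most $e^{\|\tilde Z\|_1}$. The second bound follows from Cauchy's estimate for $z\mapsto\det(P\nabla+Z+zZ')$ on circles of radius $1/\|Z'\|_1$. $\square$

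Now fix $E$ with $0<|E|<2$ and a cutoff $L$. Constants $c,C$ may depend on $E,\ell,L$. Substitute $a_j=E\beta\cosh(s_j/2)+2\beta\varrho\,\xi_j$, and let $\epsilon_n\to0$ sufficiently slowly. Call $(Y,\xi,B)$ \emph{typical} if
\[
\max|Y_j|\le L,\qquad \max(|s_j|+|\xi_j|)+\Big|\sum s_j^2-2t\Big|+\Big|\sum\xi_j^2-\frac t2\Big|\le\epsilon_n,
\]
and if the nonzero $2\times2$ part of each $U_jU_j^*$ is within $\kappa q_jW^{-1/3}$ of $\kappa\operatorname{diag}(q_{j-1},q_{j+1})$. For such $Y$, the conditional covariance of $(b_{j-1},b_{j+1})$ in each of the $W-1$ columns is $(\kappa/W)(1_2+O(\kappa))$. By Bernstein's inequality the requirement on $B$ fails with probability at most $Cne^{-cW^{1/3}}$.

On typical configurations, Taylor expansion gives
\begin{equation}\label{taylor}
\begin{split}
(W-1)\sum_j\ln\frac{(Sq)_j}{q_j}&=2\beta\sum_j(\cosh s_j-1)+O(\beta^2/W),\\
\sum_j\Big[\frac{Wh_{jj}^2}{2(1-2\kappa)}+\frac{a_j^2}\beta\Big]&=\sum_j\Big[\frac{WE^2}2+\frac{\xi_j^2}\delta-\frac{\beta E^2}2(\cosh s_j-1)\Big]+O(\beta^2/W).
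\end{split}
\end{equation}
For the second line, expand $h_{jj}$ around $E(1-2\kappa)$; the squares of the deviations sum to $O(\kappa^2)$. The two coefficients of $\cosh s_j-1$ add up to $1/2\delta$, as in $\mu^{(n)}$. Since $da_j/\sqrt{\pi\beta}=d\xi_j/\sqrt{\pi\delta}$, the $\xi_j$ acquire the law of independent centered Gaussians of variance $\delta/2$.

It remains to evaluate eq.~(\ref{dual}). Let $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ be the Pauli matrices and $\eta_j=\delta\sqrt{y_jy_{j+1}}$. For $2\times2$ matrices $\Sigma_j$ define
\begin{equation}\label{D0}
(\cD_0f)_j=P_j(f_{j+1}-f_j)+i\eta_j(f_{j+1}+f_j),\qquad
P_j=\xi_j-\tfrac i2\big(e^{s_j/2}\Sigma_j+e^{-s_j/2}\Sigma_{j+1}\big).
\end{equation}

\emph{Lemma 3. Put $Z_W=2\varrho We^{-W+WE^2/2}$. Uniformly over typical configurations, the average over $X$ in eq.~(\ref{dual}) equals $(\delta Z_W)^n[\int\det\cD_0\,d\nu^{(n)}+o(1)]$, where $\Sigma_j=\bn_j\cdot\sigma$.}

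\emph{Proof.} We have $S^{-1}=1+\kappa\nabla^TS^{-1}\nabla$. So we may take the $X_j$ independent, with variance $1/W$, if we insert $(\det S)^{-2}e^{-\mathcal S}$, where
\[
\mathcal S=\frac\beta2\sum_{j,k}(S^{-1})_{jk}\tr(\nabla X)_j(\nabla X)_k,\qquad \det S=1+o(1).
\]
Write $X_j=\frac12(z_{j1}+z_{j2})+\frac12(z_{j1}-z_{j2})\,\bn_j\cdot\sigma$, with $\bn_j$ uniform. Including the factor $\det(E-iX_j)^{W-1}$, the eigenvalues at one site carry the complex measure $Z_W\omega$, where
\[
\omega=\frac{W^2}{4\pi Z_W}(z_1-z_2)^2\prod_{a=1,2}e^{-Wz_a^2/2}(E-iz_a)^{W-1}dz_a .
\]

The function $\varphi(z)=-z^2/2+\ln(E-iz)$ has saddles $z_\pm=\pm\varrho-iE/2$. There $-\varphi''=1-(E/2\pm i\varrho)^2$ has modulus $2\varrho$ and positive real part. On the line $\operatorname{Im}z=-E/2$ the saddles are the only maxima of $\operatorname{Re}\varphi$. In small fixed neighborhoods of $z_\pm$, bend this line so that it crosses them along straight segments in the direction of steepest descent, staying in the sectors between that direction and the horizontal. On the resulting contour $|E-iz|\ge c$ and $\operatorname{Re}\varphi(z)\le\operatorname{Re}\varphi(z_+)-c\min_\pm|z-z_\pm|^2$. The full integrand is a polynomial times a Gaussian, so all $z_{ja}$ can be moved to this contour.

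Replace each eigenvalue of $X_j$ by the nearer saddle, and call the result $X_j^0=\varrho\Sigma_j-iE/2$. Put
\[
d_j=\sqrt W\,\|X_j-X_j^0\|,\qquad \varepsilon_j=\tr(\Sigma_{j+1}-\Sigma_j)^2/8\delta .
\]
A site is \emph{regular} if its two saddles differ. Then $\Sigma_j=\bn_j\cdot\sigma$, after reversing $\bn_j$ if necessary. At an irregular site $\Sigma_j=\pm1$. Between regular sites $\varepsilon_j=(1-\bn_j\cdot\bn_{j+1})/2\delta$. Laplace's method in two variables gives
\begin{equation}\label{lap}
\omega(\mathrm{reg}),\ |\omega|(\mathrm{reg})=1+O(W^{-1/2}),\qquad
\int_{\rm reg}e^{cd^2}d|\omega|\le C,\qquad \int_{\rm irr}e^{cd^2}d|\omega|\le\frac CW .
\end{equation}
The last bound comes from the factor $(z_1-z_2)^2$.

Let $\Xi=\sum_j(1+\varepsilon_j+d_j^2)$ and $\theta=CW^{-1/3}$, so that $n\theta\to0$. Then
\begin{equation}\label{err}
\Big|\mathcal S-\sum\varepsilon_j\Big|\le\theta\Xi,\qquad \|\cD-\cD_0\|_1\le\theta\Xi .
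\end{equation}
The first bound holds because $\|S^{-1}-1\|\le C\kappa$, the terms containing $X-X^0$ are at most $C\sqrt\kappa\,\Xi$ by Cauchy--Schwarz, and $\sqrt\kappa=o(W^{-1/3})$. The second follows from the condition on $U_jU_j^*$, since $(E-iX_j)^{-1}$ is bounded and equals $E/2+i\varrho\Sigma_j+O(d_j/\sqrt W)$.

Between regular sites $\|P_j\|^2=\xi_j^2+\frac12(\cosh s_j+\bn_j\cdot\bn_{j+1})\le1+\xi_j^2+s_j^2$. On the other edges $\|P_j\|\le2$. Moreover $\sum\eta_j\le C$. If all sites are regular, Lemma 2 and eq.~(\ref{err}) therefore give $|\det\cD_0|\le C$ and
\[
\big|e^{-\mathcal S}\det\cD-e^{-\sum\varepsilon_j}\det\cD_0\big|\le Ce^{-\sum\varepsilon_j}\big(e^{4\theta\Xi}-1\big).
\]
The integral of the right side against $\prod d|\omega|\,d\bn_j$ is $o(\delta^n)$. Indeed, by eq.~(\ref{lap}) the factor $e^{4\theta\Xi}$ changes each eigenvalue integral by $1+O(\theta)$. In the integral over the $\bn_j$ it replaces $\delta$ by $\delta/(1-4\theta)$, which by Lemma 1 changes that integral by a factor $1+o(1)$. The term with $\det\cD_0$ gives the asserted main term, because $\omega(\mathrm{reg})^n\to1$.

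Suppose finally that a given set of $m\ge1$ sites is irregular. Then Lemma 2 gives $|\det\cD|\le C^me^{2\theta\Xi}$. Bound $e^{-(1-3\theta)\varepsilon_j}$ by $1$ on the edges touching these sites. At least $n-2m$ edges remain. They form open paths, and each integrates to at most $\delta/(1-3\theta)$. By eq.~(\ref{lap}) the contribution is at most $\delta^n(C/\delta^2W)^m$. The sum over all such sets is at most $\delta^n[(1+Cn^2/W)^n-1]=o(\delta^n)$. $\square$

The determinant of $\cD_0$ is elementary. Restrict the $\bn_j$ to loops with the properties in Lemma 1, which costs $o(1)$ since $|\det\cD_0|\le C$. Then
\[
\det\cD_0=\det(1-m_n\cdots m_1)\prod_j\det(P_j+i\eta_j),
\]
where $m_j=(P_j+i\eta_j)^{-1}(P_j-i\eta_j)=1+2\delta y_j\,\bn_j\cdot\sigma+o(\delta)$. We have $\det(P_j+i\eta_j)=(\xi_j+i\eta_j)^2+\frac12(\cosh s_j+\bn_j\cdot\bn_{j+1})$. The logarithm of the product over $j$ is thus
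\[
\sum_j\Big[\xi_j^2+\frac{s_j^2}4-\frac{1-\bn_j\cdot\bn_{j+1}}2\Big]+o(1)=\frac t2+\frac t2-t+o(1)=o(1).
\]
Let $M$ be the value at time $t$ of the solution of $\dot M=2y(\tau)\,\bn(\tau)\cdot\sigma\,M$, $M(0)=1$, with $y=e^Y$. As $\det M=1$, we obtain $-\det\cD_0=\tr M-2+o(1)$.

By the Feynman--Kac formula, $\int\tr M\,d\nu_t$ is the trace on $L^2(S^2)\otimes\mathbb C^2$ of the evolution generated by the Laplacian plus $2y\,\bn\cdot\sigma$. Total angular momentum $k-\frac12$, $k\ge1$, occurs with orbital momenta $l=k$ and $l=k-1$, each in dimension $2k$. There the Laplacian equals $-k^2-k$ and $-k^2+k$. The involution $\bn\cdot\sigma$ commutes with rotations and reverses parity, so it exchanges these two spaces. Accordingly, let $M_k$ be the value at time $t$ of the solution of
\[
\dot M_k=(2y\sigma_1-k\sigma_3)M_k,\qquad M_k(0)=1.
\]
Then $e^{-t/4-\int y^2}\int(\tr M-2)\,d\nu_t$ equals
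\begin{equation}\label{Phi}
\Phi_t(Y)=e^{-t/4-\int y^2}\sum_{k\ge1}2k\,e^{-k^2t}\big(\tr M_k-2\cosh kt\big).
\end{equation}
Integrals of functions of the loop run over one period. We define
\begin{equation}\label{law}
\PP_t(dY)=A\,\Phi_t(Y)\,\mu_t(dY),\qquad A=\frac1t\int e^{-Y},\qquad I=\frac{\int e^{-2Y}}{(\int e^{-Y})^2}.
\end{equation}

Expand $\tr M_k$ in powers of $2y\sigma_1$. Only even orders occur, and each has two positive terms whose diagonal factors lie between $e^{-kt}$ and $e^{kt}$. Hence $\Phi_t$ is positive, and more precisely
\begin{equation}\label{sand}
\Phi_t=4\vartheta\,e^{-\int y^2}\sinh^2\!\Big(\int y\Big),\qquad
\sum_{k\ge1}2ke^{-t(k+1/2)^2}\le\vartheta\le\sum_{k\ge1}2ke^{-t(k-1/2)^2}.
\end{equation}

We can now collect the constants. In eqs.~(\ref{KRf})--(\ref{taylor}) and Lemma 3, each site contributes
\[
C_W\,e^{-WE^2/2}(2\kappa\varrho)^2\,\delta Z_W=(1+O(\kappa))(4\pi\delta)^{-1/2}.
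\]
This is the normalization of $\mu^{(n)}$, and $n\kappa\to0$. Let $\mathcal P_t$ be the image of $\PP_t$ under
\begin{equation}\label{image}
u=\zeta\sqrt{I/2},\qquad v=\pm1/A,
\end{equation}
with an independent standard normal $\zeta$ and an independent fair sign. Take a continuous function $f(E,u,v)$ with $0\le f\le1$. In its mean keep only typical configurations, with a continuous cutoff in $\max|Y|\le L$. On these $A_n=A+o(1)$ and $\sum q_j^2/\delta=I+o(1)$. Apply Lemma 1 at fixed $E$, let $L\to\infty$, and use Fatou's lemma in $E$. The result is
\begin{equation}\label{lower}
\liminf\,\langle f(E,u,v)\rangle\ge\int_{-2}^2\frac{\varrho\,dE}\pi\int f\,d\mathcal P_{t(E)} .
\end{equation}

To find the mass of $\PP_t$ we pass to transfer operators. On $L^2(\mathbb R;\mathbb C^2)$ put $Q_k=\partial_x+\Omega_k$, with $\Omega_k=e^x\sigma_1-\frac12-k\sigma_3$. Multiplying out,
\begin{equation}\label{susy}
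\cG_k^+=Q_kQ_k^*=-\partial_x^2+e^{2x}+(\tfrac12+k\sigma_3)^2,\qquad
\cG_k^-=Q_k^*Q_k=\cG_k^+-2e^x\sigma_1 .
\end{equation}
Both potentials are smooth and bounded below, so both operators are essentially self-adjoint on $C_c^\infty$. They generate exactly the two terms of eq.~(\ref{Phi}). The density of $Y(0)$ under $\Phi_t\mu_t$ is therefore
\[
g(t,x)=\sum_{k\ge1}2k\,\tr\big[e^{-t\cG_k^-}-e^{-t\cG_k^+}\big](x,x).
\]
The measure $\Phi_t\mu_t$ is invariant under rotations of the ring. For invariant functionals, such as $A$ and $I$, we may thus replace $\PP_t$ by $\hat\PP_t=e^{-Y(0)}\Phi_t\mu_t$. In particular the mass of $\PP_t$ is $\int e^{-x}g\,dx$.

Let $p_t(x,x')$ be the heat kernel of $-\partial_x^2+e^{2x}$. Its diagonal is
\begin{equation}\label{p}
p_t(x)=(4\pi t)^{-1/2}\Big\langle\exp\Big(-e^{2x}\int e^{2b}\Big)\Big\rangle_b .
\end{equation}
The kernel of $e^{-t\cG_k^+}$ is $G_k=p_t(x,x')e^{-t(1/2+k\sigma_3)^2}$. Since $-\partial_te^{-t\cG_k^-}=Q_k^*G_kQ_k$, we have at $x'=x$
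\begin{align*}
-\partial_t\tr e^{-t\cG_k^-}&=\tr\big[\partial_x\partial_{x'}-\Omega_k(\partial_x+\partial_{x'})+\Omega_k^2\big]G_k,\\
-\partial_t\tr e^{-t\cG_k^+}&=\tr\big[-\tfrac12(\partial_x^2+\partial_{x'}^2)+\Omega_k^2+\Omega_k'\big]G_k .
\end{align*}
The difference is $\frac12(\tr G_k)''-(\tr\Omega_kG_k)'$, with derivatives taken along the diagonal. Put $\Theta(t)=\sum_{l\ge0}(2l+1)e^{-t(l+1/2)^2}$. Collecting equal exponentials gives $\sum2k\tr G_k=2\Theta p_t$ and $\sum2k\tr\Omega_kG_k=\Theta p_t$. Hence
\begin{equation}\label{key}
g(t_1,x)-g(t_2,x)=\int_{t_1}^{t_2}\Theta(\tau)\,\big[p_\tau''(x)-p_\tau'(x)\big]\,d\tau .
\end{equation}
Now $e^{-x}(p''-p')=(e^{-x}p')'$, and $|p_\tau'|\le C\min(1,e^{2x})$ for $\tau\in[t_1,t_2]$ by eq.~(\ref{p}). So the mass of $\PP_t$ does not depend on $t$.

We compute it as $t\to0$. In $Y=x+b$ trade $x$ for $z=t^{-1/2}\int y$, so that $dx=dz/z$. Put $\gamma_1=t^{-2}\int e^b\int e^{-b}$ and $\gamma_2=t\int e^{2b}/(\int e^b)^2\ge1$. By eq.~(\ref{sand}), the density of $\PP_t$ with respect to $dz$ and the law of $b$ is
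\begin{equation}\label{short}
\frac2{\sqrt\pi}\,t\vartheta\,\gamma_1e^{-\gamma_2z^2}\,\frac{\sinh^2(\sqrt t\,z)}{tz^2}\ \longrightarrow\ \frac2{\sqrt\pi}e^{-z^2},\qquad z>0 .
\end{equation}
Here we wrote $b(\tau)=\sqrt t\,b^0(\tau/t)$ for a fixed bridge $b^0$, and used $t\vartheta\to1$. The convergence is dominated, because $\gamma_1\le e^{2\max|b^0|}$ for $t\le1$. The mass is therefore one. Applying eq.~(\ref{lower}) to both $f$ and $1-f$ proves the main result.

\medskip
\noindent\textbf{Theorem 1.} \emph{For every $t>0$, eqs.~(\ref{Phi}) and (\ref{law}) define a probability measure $\PP_t$. For the ensemble and the limit (\ref{model}), with any $\ell>0$, the energy and scaled velocities $(E,u,v)$ of a uniformly chosen level converge in law. In the limit $E$ has the semicircle density. Given $E$, the pair $(u,v)$ has the law $\mathcal P_t$ of $(\zeta\sqrt{I/2},\,\pm1/A)$ under $\PP_t$, with $t=\ell/(4-E^2)$.}
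\medskip

In particular, taking $1/A$ as the variable in place of $x$, the density of the flux velocity is an average over one Brownian bridge:
\begin{equation}\label{dens}
\mathcal P_t(v)=\frac1{4\sqrt{\pi t}\,v^2}\Big\langle\Phi_t\big(b+\ln[\,|v|A(b)]\big)\Big\rangle_b .
\end{equation}

Let us turn to long rings, working with $\hat\PP_t$ and putting $T=t/3$. All terms in the expansion of $\Phi_t$ in $2y\sigma_1$ are positive. Keep those with $k=1$ in which the second basis vector is occupied throughout $[-T,T]$. With $x=Y(T)$ and $x'=Y(-T)$, the rest of the ring then contributes
\[
D(x,x')=2\big[e^{-T\cG_1^-}-e^{-T\cG_1^+}\big]_{22}(x,x').
\]
We claim that, uniformly for $x,x'$ within $T^{2/3}$ of $-T/2$,
\begin{equation}\label{Dlow}
D(x,x')\ge(1-o(1))\,(\pi T)^{-1/2}\exp\Big[-\frac T4-\frac{(x+x')^2}{4T}\Big].
\end{equation}

The solutions of $Q_1f=0$ are spanned by $y(K_{1/2}(y),K_{3/2}(y))$ and $y(I_{1/2}(y),-I_{3/2}(y))$, with $y=e^x$. No nonzero combination is square integrable. Hence $e^{-T\cG_1^-}=\int_T^\infty Q_1^*e^{-\tau\cG_1^+}Q_1\,d\tau$. Its $22$ entry is
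\[
\int_T^\infty\Big[e^{-\tau/4}(\tfrac12-\partial_x)(\tfrac12-\partial_{x'})+e^{x+x'-9\tau/4}\Big]p_\tau(x,x')\,d\tau ,
\]
and we drop the second term, which is positive. The Kontorovich--Lebedev expansion reads $p_\tau(x,x')=\int_0^\infty e^{-\tau\lambda^2}f_\lambda(x)f_\lambda(x')\,d\lambda$, with $f_\lambda=\pi^{-1}(2\lambda\sinh\pi\lambda)^{1/2}K_{i\lambda}(e^x)$. For $x\le0$ the power series of $K_{i\lambda}$ gives, uniformly in $\lambda$,
\[
f_\lambda(x)=\sqrt{2/\pi}\,\cos(\lambda x+\theta_\lambda)+O(e^{2x}),\qquad
e^{2i\theta_\lambda}=-4^{-i\lambda}\frac{\Gamma(1-i\lambda)}{\Gamma(1+i\lambda)} .
\]
The function $(\frac14+\lambda^2)^{-1/2}(\frac12-\partial_x)f_\lambda$ has the same form, with $e^{2i\theta_\lambda}$ multiplied by $(\frac12-i\lambda)/(\frac12+i\lambda)$. The terms depending on $x-x'$ cancel in $D$, leaving
\[
D\ge2e^{-T/4}\Big[\int_{i\mathbb R}\frac{dz}{2\pi i}\,e^{Tz^2+z(x+x')}\,\frac{4^{1-z}z\,\Gamma(1-z)}{(1+2z)\Gamma(1+z)}-C\big(e^{2x}+e^{2x'}\big)\Big].
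\]
The last fraction in the integrand is analytic and bounded for $0\le\operatorname{Re}z\le\frac34$, and equals $1$ at $z=\frac12$. Move the contour to $\operatorname{Re}z=-(x+x')/2T$, which tends to $\frac12$. The integral is then $(1+o(1))(4\pi T)^{-1/2}e^{-(x+x')^2/4T}=e^{-T/4+o(T)}$. The error term is $e^{-T+o(T)}$. This proves eq.~(\ref{Dlow}).

The bound survives if we remove from $D$ all paths that reach the level $-5T/4$. Indeed, the least eigenvalue of the potential of $\cG_1^-$ is $(\sqrt{y^2+1/4}-1)^2\ge0$, so a path has weight at most $2$. By the reflection principle the removed paths contribute at most $e^{-9T/16+o(T)}$. The right side of eq.~(\ref{Dlow}) is $e^{-T/2+o(T)}$, which is much larger.

On $[-T,T]$ the retained part of $\hat\PP_t$ has density $e^{-Y(0)-T/2}\exp(-\int_{-T}^Ty^2)\,D$ with respect to $dY(0)$ and two Wiener measures. Omit the factor containing $y^2$, and replace $D$ by the right side of eq.~(\ref{Dlow}) without the $o(1)$. The density becomes
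\[
e^{(x-Y(0))/2-T/4}\;e^{(x'-Y(0))/2-T/4}\;(\pi T)^{-1/2}e^{-(x+x'+T)^2/4T}.
\]
By the Cameron--Martin formula this is a probability measure. Under it
\begin{equation}\label{cone}
Y(\pm\tau)=Y(0)+\tau+\sqrt2\,B_\pm(\tau),\qquad 0\le\tau\le T,
\end{equation}
with independent standard Brownian motions $B_\pm$. The variable $(x+x')/2$ is independent of them and normal, with mean $-T/2$ and variance $T/2$. So $Y(0)$ is normal with mean $-t/2$ and variance $t/2$. With probability tending to one, $|Y(\tau)+t/2-|\tau||\le T^{2/3}$ on $[-T,T]$. On that event $\int_{-T}^Ty^2\to0$ and eq.~(\ref{Dlow}) applies.

Since $\hat\PP_t$ has mass one, its marginal on $[-T,T]$ is within $o(1)$ of this Gaussian measure in total variation. For the same reason $Y\ge-5T/4$ on the rest of the ring with probability tending to one. As $Y(0)=-3T/2+o(T)$, that part of the ring is negligible in $A$ and $I$. Hence $\ln|v|=Y(0)+O(\ln t)$ in probability, and $I$ converges in law to
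\[
I_\infty=\int_{\mathbb R}q^2\Big/\Big(\int_{\mathbb R}q\Big)^2,\qquad q(\pm\tau)=e^{-\tau-\sqrt2B_\pm(\tau)} .
\]
This variable is approximated in probability by functions of $B_\pm$ on bounded intervals. It is therefore asymptotically independent of $(Y(0)+t/2)/\sqrt t$.

To identify $I_\infty$, fix $z>0$. On either half-line, the process $2zq$ run with the clock $a=z\int_0^\tau q$ is a squared Bessel process of dimension $0$ started at $2z$. For such a process $X$ one has $\langle e^{-(\lambda^2/2)\int_0^aX};X_a=0\rangle=e^{-z\lambda\coth\lambda a}$ \cite{PY}. With the weight $e^{-\lambda^2z^2\int q^2}$, the lifetime $z\int q$ on a half-line thus has density $z\lambda^2\sinh^{-2}(\lambda a)\,e^{-z\lambda\coth\lambda a}$. Multiplying the densities for the two half-lines and integrating against $dz/z$ gives $\lambda^2/\sinh^2\lambda(a_++a_-)$. So, for every function $f\ge0$ of the total lifetime,
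\[
\int_0^\infty\frac{da}a\,f(a)\,\langle e^{-\lambda^2a^2I_\infty}\rangle=\int_0^\infty f(a)\,\frac{\lambda^2a\,da}{\sinh^2\lambda a}.
\]
Consequently $\langle e^{-\lambda^2I_\infty}\rangle=(\lambda/\sinh\lambda)^2$. Since $\langle e^{iku}\rangle=\langle e^{-k^2I/4}\rangle$, the choice $\lambda=k/2$ gives eq.~(\ref{F}).

The same analysis fixes the mean absolute current at every length. By eq.~(\ref{law}), $\langle|v|\rangle=\int g(t,x)\,dx$. We have just seen that $\int_{-L}^Lg(t_2,x)\,dx\le e^L\hat\PP_{t_2}\{Y(0)\ge-L\}\to0$ as $t_2\to\infty$. Equation (\ref{key}) therefore gives
\[
\int_{-L}^Lg(t,x)\,dx=\int_t^\infty\Theta(\tau)\,\big[p_\tau'-p_\tau\big]_{-L}^L\,d\tau .
\]
By eq.~(\ref{p}), $p_\tau$ and $|p_\tau'|$ are at most $(4\pi\tau)^{-1/2}$, and the bracket tends to $(4\pi\tau)^{-1/2}$ as $L\to\infty$. Thus $\langle|v|\rangle=\int_t^\infty\Theta(\tau)(4\pi\tau)^{-1/2}d\tau$, which can be integrated term by term.

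Two further properties follow quickly. For short rings, $\sqrt t\,|v|=z/\gamma_1$ and $tI\to1$, so eq.~(\ref{short}) gives the limit of $(u,v)$. For the tail at fixed $t$, we have $(t^{-1}\int y^2)^{1/2}\ge t^{-1}\int y\ge1/A=|v|$. By eqs.~(\ref{sand}) and (\ref{dens}), $\mathcal P_t(v)\le C_te^{-t(v^2-2|v|)}$ for $|v|\ge1$. Restricting eq.~(\ref{dens}) to $\max|b|\le\epsilon$ gives $\mathcal P_t(v)\ge c_{t,\epsilon}\exp(-te^{4\epsilon}v^2)$. We have proved the following.

\medskip
\noindent\textbf{Theorem 2.} \emph{The limit law $\mathcal P_t$ has these properties.}

\emph{(a) For every $t>0$,}
\begin{equation}\label{mean}
\langle|v|\rangle=\sum_{l=0}^\infty\operatorname{erfc}\Big[\Big(l+\frac12\Big)\sqrt t\,\Big],\qquad
\lim_{|v|\to\infty}\frac{\ln\mathcal P_t(v)}{v^2}=-t .
\end{equation}

\emph{(b) As $t\to0$, $\sqrt{2t}\,(u,v)$ converges in law to a pair of independent standard normal variables.}

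\emph{(c) As $t\to\infty$, the pair $\big(u,\ (\ln|v|+t/2)/\sqrt{t/2}\,\big)$ converges in law to a pair of independent variables. The first has Fyodorov's density (\ref{F}) and the second is standard normal.}
\medskip

The two perturbations, which have the same scaled LV distribution in a short ring, thus probe different parts of a localized state. The potential velocity depends on the shape of the state near its maximum and saturates as the ring grows. The flux velocity is set by the weight of the state on the far side of the ring. Its typical size is $e^{-t/2+O(\sqrt t)}$, whereas its mean modulus is asymptotic to $2e^{-t/4}/\sqrt{\pi t}$ and comes from rare states. For $t\to0$, eq.~(\ref{mean}) gives $\langle|v|\rangle\sim1/\sqrt{\pi t}$. This has the square root form known for the number of propagating modes in a diffusive periodic waveguide \cite{Fau}.

Theorem 2 concerns the limit law: its limits in $t$ are taken after the limit (\ref{model}), and convergence of moments at finite $N$ is not asserted. The condition $n^3/W\to0$ was used only to control error terms, chiefly in Lemma 3. We expect the same family $\mathcal P_t$ at fixed $\kappa$, the setting of \cite{GR}, but have not proved this. Equation (\ref{mean}) offers a simple numerical test of that expectation, for band matrices and for rings of chaotic billiards.

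\end{document}
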